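# Universal Average-Case Optimality of Peaceman–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peaceman–Rachford splitting (PR) minimizes a sum of convex functions by passing reflected proximal steps between the summands. Average-case optimality results, such as that of Scieur and Pedregosa for Polyak momentum, concern a quadratic objective and methods that combine gradients linearly. For splitting methods we remove both restrictions. Give each of $m$ machines an *arbitrary* smooth strongly convex function on $\mathbb R^d$, in an independent random orientation. For every fixed communication schedule we determine, as $d\to\infty$, the smallest expected error of *any* algorithm with unlimited local computation and messages of $o(d^2)$ bits. A smoothed form of PR attains it, every optimal algorithm returns asymptotically the same point, and the smoothing vanishes as the iterations proceed. Plain PR, with constant step-sizes and a random start, has exactly twice the optimal squared error at every iteration. As a consequence, Polyak's rate is the exact worst-case rate per round for two machines, with no span assumption.

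## 1. Introduction

Peaceman–Rachford splitting was introduced to solve discretized heat equations (Peaceman and Rachford, 1955) and later extended to monotone operators (Lions and Mercier, 1979). Its relatives include ADMM, incremental proximal methods (Defazio, 2016) and federated methods (Pathak and Wainwright, 2020). They are used when each term of a sum is easy to handle alone and the expensive operation is moving information between terms.

The worst-case theory of this setting exhibits one hard instance and bounds the number of communication rounds up to constants, for algorithms whose iterates stay in a prescribed span (Arjevani and Shamir, 2015; Scaman et al., 2017). It does not say which algorithm is best for given functions.

Average-case analysis answers that kind of question for a single quadratic. Each spectral distribution has an optimal gradient method (Pedregosa and Scieur, 2020). Scieur and Pedregosa (2020) proved that, when the density is positive on an interval, these methods all converge to Polyak momentum. Their argument represents a method by a polynomial, so it needs a quadratic objective and a linear algorithm. It is natural to ask whether the phenomenon survives without either.

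> **Question.** Is there a classical method that is average-case optimal for all smooth strongly convex functions, among all algorithms?

The **main contribution** of this paper is a positive answer when the cost is communication. The functions are arbitrary, and we average only over their orientations. A competing algorithm may compute anything about a local function, provided its messages are much shorter than a $d\times d$ matrix. We find the optimal error exactly, for every schedule, and show that the optimal method converges to PR. Polyak momentum reappears as the optimal method on a worst-case instance.

### 1.1 Related work

**Average-case analysis.** The polynomial approach has been extended to normal matrices (Domingo-Enrich et al., 2021) and to spectra that touch zero (Cunha et al., 2022). Lee et al. (2022) describe mini-batch momentum on random least squares. Beyond quadratics, Benning and Döring (2026) show that span methods have deterministic limiting behavior on Gaussian random functions.

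**Message passing.** The unsmoothed iteration below is not new. It is expectation propagation (Minka, 2001) with proximal steps and frozen isotropic precisions. For two terms it is vector, or orthogonal, approximate message passing (AMP; Ma and Ping, 2017; Rangan et al., 2019) with parameters frozen at their fixed point, as in Gerbelot et al. (2020). Its link to PR is known (Manoel et al., 2018). Our Lemma 3 is a variant of the non-separable state evolution of Fletcher et al. (2018), proved by the conditioning method of Bolthausen (2014). Iterates with orthogonal increments appear in Montanari (2019).

In statistical estimation models, AMP is known to be optimal within structured classes: generalized first-order methods (Celentano et al., 2020; Montanari and Wu, 2022), their analogues for rotationally invariant noise (Dudeja et al., 2024), and low-degree polynomials (Fu et al., 2026). Here the target is the minimizer of an arbitrary sum, and the algorithm is limited only by the length of its messages.

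**Communication lower bounds.** The multi-round bounds of Arjevani and Shamir (2015) need a span assumption, and their assumption-free bound covers one round. Woodworth and Srebro (2016) drop the span assumption but restrict access to gradient and proximal oracles. The scale $d^2$ also appears in bounds on total communication (Vempala et al., 2020) and in the study of memory (Marsden et al., 2022). Our induction follows the pattern of pointer chasing (Nisan and Wigderson, 1993). Its key step adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) to orthogonal matrices.

**Notation.** We write $|x|$ for the Euclidean norm, and use the normalized quantities $\langle x,y\rangle=x^\top y/d$ and $\|x\|^2=\langle x,x\rangle$. The orthogonal projection onto $V$ is $P_V$. The letter $Z$ denotes a standard Gaussian vector, independent of everything else. The symbol $o_P(1)$ denotes a scalar, or a vector measured in $\|\cdot\|$, that tends to zero in probability as $d\to\infty$.

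## 2. Average-Case Analysis of Splitting Methods

Fix $m\ge2$, $0<\ell<L$ and $A>0$. Let $\mathcal F_d$ be the set of $C^2$ functions $\varphi:\mathbb R^d\to\mathbb R$ with
$$\ell I\preceq\nabla^2\varphi\preceq LI,\qquad \|\nabla\varphi(0)\|\le A .$$
For each $d$, choose any $\varphi_1,\dots,\varphi_m\in\mathcal F_d$. They need not be separable, and the choices for different $d$ need not be related. Let $O_1,\dots,O_m$ be independent Haar orthogonal matrices. We consider
$$\boxed{\ \min_{x\in\mathbb R^d}\Big\{f(x)=\sum_{i=1}^m f_i(x)\Big\},\qquad f_i(x)=\varphi_i(O_ix),\ }\tag{OPT}$$
with solution $x^\star$. Everyone knows the $\varphi_i$, and only machine $i$ knows $O_i$. We write $O_{-i}=(O_j)_{j\ne i}$.

**Definition 1 (Schedule).** A schedule consists of events $e=1,\dots,T$, each owned by a machine $i(e)$, and a transitive relation $\prec$. We require that $e'\prec e$ implies $e'<e$, and that any two events of the same machine are comparable.

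The relation $e'\prec e$ means that the message of $e'$ is available at $e$. The schedule of $t$ *rounds* has one event per machine in each round, preceded by all events of earlier rounds. Other schedules describe sequential visits, delays, or relaying through a network.

**Definition 2 (Protocol).** A $B$-bit protocol produces at each event $e$ a message of $B$ bits. The message is any measurable function of $O_{i(e)}$, of the messages of the events $e'\prec e$, and of a shared random seed. The output $\hat x$ is any measurable function of all the messages and the seed.

**Remark 1.** This class contains finite-precision implementations of accelerated gradient methods, ADMM, local Newton steps and sketching. It also contains every algorithm that visits the $f_i$ in a prescribed order and keeps $B$ bits of memory between visits.

### 2.1 Tools: reflections and their calibration

Given numbers $\pi_i\in[\ell,L]$ and $q_i\ge0$, set
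$$\chi=\Big(\sum_j\pi_j\Big)^{-1},\qquad \tau_i=\sum_{j\ne i}\pi_j,\qquad s_i=\sum_{j\neq i}q_j .$$
Define the resolvent and the reflection of $\varphi_i$ by
$$J_i(u)=\arg\min_y\Big\{\varphi_i(y)+\frac{\tau_i}2|y|^2-u^\top y\Big\},\qquad R_i(u)=\frac{J_i(u)}{\chi}-u .$$
The Jacobian $\nabla J_i=(\tau_iI+\nabla^2\varphi_i(J_i))^{-1}$ is symmetric. Hence the eigenvalues of $\nabla R_i$ have the form
$$\frac{\pi_i-\lambda}{\tau_i+\lambda},\qquad\lambda\in[\ell,L].\tag{1}$$
In particular $R_i$ is $\kappa$-Lipschitz, where $\kappa=L/\ell$. Strong convexity gives $\|R_i(0)\|\le\kappa A$.

**Definition 3 (Calibration).** The pair $(\pi,q)$ is a calibration if, for every $i$,
$$\mathbb E\operatorname{div}R_i(\sqrt{s_i}Z)=0,\qquad \mathbb E\|R_i(\sqrt{s_i}Z)\|^2=q_i .\tag{2}$$

**Lemma 1.** A calibration exists. Every calibration satisfies $\max_iq_i\le C_0$, where $C_0$ depends only on $\ell,L,A$. It also satisfies
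$$\rho_i:=\frac1d\,\mathbb E\operatorname{tr}\big[(\nabla R_i(\sqrt{s_i}Z))^2\big]\le\frac{\pi_i-\ell}{\tau_i+\ell}.\tag{3}$$

*Proof.* For $(\pi,q)\in[\ell,L]^m\times[0,Q]^m$, put $U=\sqrt{s_i}Z$ and $\chi_i=d^{-1}\mathbb E\operatorname{tr}\nabla J_i(U)$. Define
$$\pi_i'=1/\chi_i-\tau_i,\qquad q_i'=\min\{Q,\ \mathbb E\|J_i(U)/\chi_i-U\|^2\}.$$
Since $(\tau_i+L)^{-1}\le\chi_i\le(\tau_i+\ell)^{-1}$, this is a continuous self-map of the box. By Brouwer's theorem it has a fixed point. There $\chi_i=\chi$, which is the first equation in (2).

We next show that the truncation is inactive for large $Q$. Strong convexity and Gaussian integration by parts give
$$(\tau_i+\ell)\,\mathbb E\|J_i(U)-J_i(0)\|^2\le\mathbb E\langle J_i(U)-J_i(0),U\rangle=\chi s_i .$$
Therefore
$$\mathbb E\|R_i(U)-R_i(0)\|^2=\chi^{-2}\,\mathbb E\|J_i(U)-J_i(0)\|^2-s_i\le s_i\frac{\pi_i-\ell}{\tau_i+\ell}.$$
Choose $i$ maximizing $q_i/\pi_i$, so that $s_i\le\tau_iq_i/\pi_i$. Then
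$$\sqrt{q_i}\le\kappa A+\sqrt{(1-1/\kappa)\,q_i}.$$
This bounds $q_i$, and hence every $q_j\le\kappa q_i$, by a constant $C_0$ independent of $Q$. Taking $Q>C_0$ gives a calibration. The same bound applies to any calibration.

Finally, $(\nabla J_i)^2\preceq\nabla J_i/(\tau_i+\ell)$ gives $\rho_i\le[\chi(\tau_i+\ell)]^{-1}-1$, which is (3). ∎

From now on, fix any calibration for each $d$. For $0\le c\le s_i$, define the *smoothed reflection* and its second moment:
$$R_i^c(u)=\mathbb E\,R_i(u+\sqrt{s_i-c}\,Z),\qquad \xi_i(c)=\mathbb E\|R^c_i(\sqrt c\,Z)\|^2 .$$
If $W$ is a standard Brownian motion in $\mathbb R^d$, then $R_i^c(W_c)$ is a martingale in $c$ with terminal value $R_i(W_{s_i})$. Thus $\xi_i$ is nondecreasing and $\xi_i(s_i)=q_i$. Also $\mathbb E\operatorname{div}R_i^c(W_c)=0$.

The Gaussian Poincaré inequality states that $\operatorname{Var}g(Z)\le\mathbb E|\nabla g(Z)|^2$. Applied conditionally on $W_c$, it gives
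$$q_i-\xi_i(c)\le\rho_i(s_i-c),\qquad \xi_i(c')-\xi_i(c)\le\kappa^2(c'-c)\quad(c\le c').\tag{4}$$

### 2.2 Two methods and a scalar recursion

Give each machine $j$ a dummy initial event $0_j$, earlier than all other events. For an event $e$, let $e[j]$ be the last event of machine $j$ that precedes $e$ in the relation $\prec$. Let $\bar e_j$ be the last event of machine $j$ in the schedule. Either may be $0_j$.

**Smoothed Peaceman–Rachford.** Start from $a_{0_j}=0$ and $v_{0_j}=0$. At an event $e$ of machine $i$, compute the scalars
$$c_e=\sum_{j\ne i}a_{e[j]},\qquad a_e=\xi_i(c_e),\tag{5}$$
and the vectors
$$u_e=\sum_{j\ne i}v_{e[j]},\qquad v_e=O_i^\top R_i^{c_e}(O_iu_e).\tag{SPR}$$
Return $x^{\rm S}=\chi\sum_jv_{\bar e_j}$. By induction, $c_e\in[0,s_i]$, and both $c_e$ and $a_e$ are nondecreasing along the events of one machine.

**Plain Peaceman–Rachford.** Start from independent Gaussian vectors $p_{0_j}=\sqrt{q_j}Z_j$. At an event $e$ of machine $i$, set $u=\sum_{j\ne i}p_{e[j]}$ and
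$$p_e=O_i^\top R_i(O_iu)=\chi^{-1}\operatorname{prox}_{f_i/\tau_i}(u/\tau_i)-u .\tag{PR}$$
Return $x^{\rm PR}=\chi\sum_jp_{\bar e_j}$. Each event costs one proximal step, with the constant step-size $1/\tau_i$. For $m=2$ and alternating events, this is classical PR with one step-size per function.

The recursion (5) assigns to the schedule the number
$$\mathcal E=\chi^2\sum_{j=1}^m\big(q_j-a_{\bar e_j}\big).\tag{6}$$

**Example 1 (Separable functions).** If $\varphi_i(y)=\sum_k\psi_i(y_k)$, all the expectations above are one-dimensional integrals. The calibration, and with it $\mathcal E$, can be taken independent of $d$.

**Example 2 (Quadratics).** Let $\varphi_i$ be quadratic, with Hessian spectral distribution $\mu_i$. Then $R_i$ is affine and smoothing has no effect, so (SPR) is (PR) started at zero. We have
$$\int\frac{\pi_i-\lambda}{\tau_i+\lambda}\,d\mu_i=0,\qquad \rho_i=\int\Big(\frac{\pi_i-\lambda}{\tau_i+\lambda}\Big)^2d\mu_i,\qquad \xi_i(c)=\|R_i(0)\|^2+\rho_ic .$$
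The equations for $\pi$ are the subordination equations of the free convolution $\mu_1\boxplus\dots\boxplus\mu_m$ at the origin (Biane, 1998).

## 3. All Protocols Lead to Peaceman–Rachford

> **Main result**
>
> **Theorem 1.** Fix a schedule and let $d\to\infty$, with any $\varphi_1,\dots,\varphi_m\in\mathcal F_d$.
>
> **(a)** The two methods satisfy
> $$\|x^{\rm S}-x^\star\|^2=\mathcal E+o_P(1),\qquad \|x^{\rm PR}-x^\star\|^2=2\mathcal E+o_P(1).$$
> **(b)** The output of every protocol with $B=o(d^2)$ satisfies
> $$\|\hat x-x^\star\|^2=\mathcal E+(1+o_P(1))\,\|\hat x-x^{\rm S}\|^2+o_P(1).$$
> **(c)** If $B/d\to\infty$ and $B/d^2\to0$, then
> $$\inf_{B\text{-bit protocols}}\mathbb E\|\hat x-x^\star\|^2=\mathcal E+o(1).$$
> Every protocol that attains this value up to $o(1)$ has $\hat x=x^{\rm S}+o_P(1)$.

The idea is to continue (SPR) beyond the end of the schedule. This writes $x^\star$ as a sum of nearly orthogonal increments. Each increment is the response of one machine to increments of the others. A machine cannot anticipate the vectors it will receive, and $o(d^2)$ bits are too few to describe its response to a typical one. So no protocol can correlate with an increment before (SPR) computes it.

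The proof is organized as follows.

- Step 0 describes how to reveal an orthogonal matrix one direction at a time.
- Step 1 computes the inner products between iterates.
- Step 2 shows that the continued iteration approaches $x^\star$, and proves (a).
- Step 3 shows that a short transcript cannot reveal future increments.
- Step 4 applies this along the schedule, and proves (b) and (c).

Each claim says that some quantity tends to zero. We may therefore pass to subsequences, and assume that any finite collection of bounded deterministic scalars converges.

### Step 0: Probing an orthogonal matrix

Suppose the restriction of an orthogonal matrix $O$ to a subspace $V$ has been revealed. Initially $V=\{0\}$. A *probe* is chosen as a function of some side information and of what has been revealed. There are two kinds.

- A *forward* probe specifies $w$ and has answer $Ow$. It reveals $\zeta=On$, where $n$ is the Euclidean unit vector along $P_{V^\perp}w$.
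- A *backward* probe specifies $\tilde w$ and has answer $w=O^\top\tilde w$. It reveals $\zeta=O^\top\tilde n$, where $\tilde n$ is the Euclidean unit vector along $P_{(OV)^\perp}\tilde w$.

In both cases we call $w$ the *direction* of the probe. If the projection vanishes, any measurably chosen unit vector of the complement is used. Thus $\dim V$ always increases by one, and the answer is determined by what has been revealed.

Let $k=\dim V$ before the probe. Let $P$ be the projection onto $OV$ for a forward probe, and onto $V$ for a backward probe. Draw fresh independent variables $Z$ and $\varrho\ge0$, where $\varrho^2$ is chi-square with $d-k$ degrees of freedom. The *record* of the probe is
$$G=\varrho\,\zeta+PZ .$$
The records and the side information determine all the revealed vectors.

**Lemma 2.**

1. If $O$ is Haar and independent of the side information, the records are independent standard Gaussian vectors, independent of the side information. The same holds for several independent Haar matrices probed in a fixed order.
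2. Let $O$ have any law, and let $k=o(d)$. If the direction satisfies $\|w\|=\sigma+o_P(1)$ and $\|P_Vw\|=o_P(1)$, then the answer is $\sigma G+o_P(1)$.

*Proof.* In the first case, given the past, $O$ restricts to a Haar isometry from $V^\perp$ to $(OV)^\perp$. So $\zeta$ is uniform on the unit sphere of $\ker P$, and $G$ is conditionally standard Gaussian.

In the second case, the answer is within $\|P_Vw\|$ of $\|P_{V^\perp}w\|\sqrt d\,\zeta$. Moreover $|G-\sqrt d\,\zeta|\le|\varrho-\sqrt d|+|PZ|$, so $\|G-\sqrt d\,\zeta\|=o_P(1)$. ∎

### Step 1: Inner products between iterates

Consider a fixed finite list of steps, each owned by a machine. A step $k$ of machine $i$ has as *input* $u_k$ the sum of a fixed set of earlier outputs of other machines. Its *output* is $v_k=O_i^\top F_k(O_iu_k)$. We allow two kinds of $F_k$:

- a deterministic $C^1$ map whose Lipschitz constant and value $\|F_k(0)\|$ are bounded uniformly in $d$;
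- the constant $\sqrt{q_i}Z_i$, with $Z_i$ an independent standard Gaussian vector.

The *Gaussian model* of this list is defined recursively. Put $\Gamma_{kk'}=0$ for steps of different machines, and
$$\Gamma_{kk'}=\mathbb E\langle F_k(U_k),F_{k'}(U_{k'})\rangle$$
for steps of the same machine. Here the vectors $U_k$ of one machine are jointly Gaussian, centered, and independent of the $Z_i$. Their covariances are $\mathbb E\,U_kU_{k'}^\top=\Sigma_{kk'}I$, where $\Sigma_{kk'}$ is obtained by expanding $\langle u_k,u_{k'}\rangle$ and replacing inner products of outputs by entries of $\Gamma$.

**Lemma 3.** If $\mathbb E\operatorname{div}F_k(U_k)=0$ for all $k$, then $\langle v_k,v_{k'}\rangle=\Gamma_{kk'}+o_P(1)$ for all $k,k'$.

*Proof.* We may assume that $\Gamma$ converges. We simulate the list by probes, with the $Z_i$ as side information.

At a step $k$ of machine $i$, write $u_k=\sum\alpha_{k'}u_{k'}+w$. The sum runs over earlier steps of that machine, and the $\alpha_{k'}$ are deterministic regression coefficients for the limit of $\Sigma$. If the limiting residual variance $\sigma^2$ is positive, probe $w$ forward. Otherwise use zero in place of $O_iw$. This produces the vector $\tilde u_k$ that stands for $O_iu_k$.

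Next, regress $F_k(\tilde u_k)$ on the earlier $F_{k'}(\tilde u_{k'})$ of the same machine, using the limit of $\Gamma$. Treat the residual in the same way, with a backward probe. This produces the output.

We prove three claims together, by induction on $k$.

1. The outputs have the stated inner products.
2. The vectors $\tilde u_k$ of each machine equal a copy of its Gaussian model, up to $o_P(1)$.
3. The probe directions of each machine are asymptotically orthogonal, with positive limiting norms.

These claims imply that every omitted residual is $o_P(1)$. All maps are Lipschitz, so the simulation agrees with the original list up to $o_P(1)$.

The forward residual $w$ is asymptotically orthogonal to the earlier inputs of machine $i$, by regression. It is asymptotically orthogonal to the earlier outputs of machine $i$, by claim 1. It is therefore asymptotically orthogonal to all earlier probe directions of that machine. By claim 3, its projection onto their span is $o_P(1)$. Lemma 2 gives
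$$\tilde u_k=\sum\alpha_{k'}\tilde u_{k'}+\sigma G+o_P(1)$$
with a fresh Gaussian vector $G$. This proves claim 2.

By the Poincaré inequality, normalized inner products among the $U_{k'}$ and $F_{k'}(U_{k'})$ have variance $O(1/d)$. This gives claim 1 for steps of the same machine. With Gaussian integration by parts it also gives, for steps $k'\le k$ of machine $i$,
$$\langle F_k(\tilde u_k),\tilde u_{k'}\rangle=\frac{\Sigma_{kk'}}d\,\mathbb E\operatorname{div}F_k(U_k)+o_P(1)=o_P(1).$$
Together with the regression, this shows that the direction of the backward probe is asymptotically orthogonal to all earlier directions of machine $i$. This proves claim 3.

By Lemma 2 again, $v_k$ is, up to $o_P(1)$, a combination of earlier outputs of machine $i$ and a fresh Gaussian vector. It is thus asymptotically orthogonal to the earlier outputs of the other machines. This completes claim 1. ∎

Apply Lemma 3 to the steps of (SPR), followed by the initial vectors and steps of (PR). Outputs of different machines are asymptotically orthogonal. For events $e\le e'$ of the same machine $i$, we claim
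$$\langle v_e,v_{e'}\rangle=a_e+o_P(1),\qquad\langle p_e,v_{e'}\rangle=a_e+o_P(1),\qquad\|p_e\|^2=q_i+o_P(1).\tag{7}$$
We check these identities, and the divergence condition, by induction in the Gaussian model.

For (SPR), the inputs at $e\le e'$ have covariance $\sum_{j\ne i}a_{e[j]}=c_e$. So they have the joint law of the $W_{c_e}$. The martingale property gives the first identity, and $\mathbb E\operatorname{div}R_i^{c_e}(W_{c_e})=0$.

For (PR), each input has variance $s_i$. So (2) gives the third identity and the divergence condition. The (PR) input at $e$ has covariance $c_e$ with the (SPR) input at $e'$. After the smoothing noise is added to the latter, both have variance $s_i$. They are then distributed as two conditionally independent continuations of $W_{c_e}$ to time $s_i$. The expected inner product of their reflections is $\xi_i(c_e)=a_e$, which is the second identity.

### Step 2: The continued iteration finds the minimizer

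Append $K+1$ rounds to the schedule, each preceded by all original events and all earlier appended rounds. Continue (SPR) on this *extended schedule*. In this step, $C$ denotes constants independent of $K$ and $d$.

Suppose the current deficits satisfy $q_j-a_j\le Y\pi_j$ for all $j$. By (3) and (4), after one more round the deficit of machine $i$ is at most
$$\rho_iY\tau_i\le\eta Y\pi_i,\qquad\eta:=1-1/\kappa .$$
After $K$ appended rounds, all deficits are therefore at most $C\eta^K$.

Let $v_i$ and $v_i^+$ be the outputs of machine $i$ in appended rounds $K$ and $K+1$. Put
$$u_i=\sum_{j\ne i}v_j,\qquad x_i=O_i^\top J_i(O_iu_i),\qquad \bar x_K=\chi\sum_jv_j .$$
We have $\|R_i^c(u)-R_i(u)\|\le\kappa\sqrt{s_i-c}$ for all $u$. By (7), we also have $\|v_i^+-v_i\|^2\le C\eta^K+o_P(1)$. Hence
$$\|x_i-\bar x_K\|=\chi\,\|O_i^\top R_i(O_iu_i)-v_i\|\le C\eta^{K/2}+o_P(1).$$
The definition of $J_i$ gives $\nabla f_i(x_i)=u_i-\tau_ix_i$, while $\sum_i(u_i-\tau_i\bar x_K)=0$. It follows that $\|\nabla f(\bar x_K)\|\le\sum_i(L+\tau_i)\|x_i-\bar x_K\|$. By strong convexity,
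$$\|\bar x_K-x^\star\|\le C\eta^{K/2}+o_P(1).\tag{8}$$

Use (7) to compute the inner products among $x^{\rm S}$, $x^{\rm PR}$ and $\bar x_K$. Letting $d\to\infty$ and then $K\to\infty$ proves Theorem 1(a). It also gives
$$\langle x^{\rm S},x^\star-x^{\rm S}\rangle=o_P(1).\tag{9}$$

### Step 3: A short transcript does not reveal future increments

Fix $K$ and work on the extended schedule.

**Definition 4.** A random vector $y$ is *hidden from* a random variable $X$ if $\|P_Vy\|=o_P(1)$ for every random subspace $V$ that is a function of $X$ and of independent randomness, and whose dimension is bounded by a deterministic $o(d)$.

Finite sums of vectors hidden from $X$ are hidden from $X$. A vector hidden from $X$ is hidden from every function of $X$. A standard Gaussian vector independent of $X$ is hidden from $X$.

**Lemma 4.** Let $e\neq0_i$ be an event of machine $i$. Let $\Pi$ be a function of $(O_1,\dots,O_m)$ taking $\exp(o(d^2))$ values. Suppose that:

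1. $O_i$ and $O_{-i}$ are independent given $\Pi$;
2. $O_iu_e$, and the outputs of machine $i$ up to and including $e$, are functions of $\Pi$ up to $o_P(1)$;
3. $u_{e'}-u_e$ is hidden from $(\Pi,O_i)$ for every later event $e'$ of machine $i$.

Then $v_{e'}-v_e$ is hidden from $(\Pi,O_{-i})$ for every such $e'$.

In addition, with no hypotheses, every output of machine $i$ is hidden from $O_{-i}$.

*Proof.* **Simulation by probes.** Given $(\Pi,O_{-i})$, we simulate the whole run by probing $O_i$. Events of the other machines are computed directly. For the events of machine $i$ up to $e$, we use the approximations in hypothesis 2. Call $\tilde u_e$ the approximation of $O_iu_e$.

For consecutive events $h<h'$ of machine $i$ with $h\ge e$, set
$$\tilde u_{h'}=\tilde u_h+O_i(u_{h'}-u_h),\qquad v_{h'}=v_h+O_i^\top\big[R_i^{c_{h'}}(\tilde u_{h'})-R_i^{c_h}(\tilde u_h)\big].\tag{10}$$
This takes one forward and one backward probe. If $c_{h'}-c_h\to0$, we omit the forward probe and use zero as its answer. If $a_{h'}-a_h\to0$, we do the same for the backward probe.

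By (7) the omitted vectors are $o_P(1)$, so the simulation agrees with the true run up to $o_P(1)$. It uses a fixed number $n$ of probes, which we call a *block*. By (7) again, the directions within a block are asymptotically orthogonal and have positive limiting norms.

**Replicas.** Let $b=o(d^2)$, with $b\ge1$, bound the logarithm of the number of values of $\Pi$. Put $N=\lceil\sqrt b\,\rceil$. Then $N=o(d)$ and $b/N=o(d)$.

Given $\Pi$, draw $O_{-i}^{(1)},\dots,O_{-i}^{(N)}$ from the conditional law of $O_{-i}$, independently of each other and of $O_i$. By hypothesis 1, each triple $(\Pi,O_i,O_{-i}^{(r)})$ has the law of $(\Pi,O_i,O_{-i})$.

Run the $N$ corresponding blocks one after another on the same matrix $O_i$, letting the revealed subspace accumulate. The side information is $S=(\Pi,O_{-i}^{(1)},\dots,O_{-i}^{(N)})$. Let $\mathbf G_r\in\mathbb R^{nd}$ collect the records of block $r$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^{nd}$.

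Given $S$, the matrix $O_i$ has its conditional law given $\Pi$. If it were Haar instead, the records would have law $\gamma^{\otimes N}$, by Lemma 2. The chain rule and the data processing inequality for relative entropy give
$$\sum_{r=1}^N\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\mathbf G_r\mid S,\mathbf G_{<r})\,\big\|\,\gamma\big)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(O_i\mid\Pi)\,\big\|\,\mathrm{Haar}\big)=I(O_i;\Pi)\le b .$$
Choose a deterministic $r$ whose term is at most $b/N$, and put $X=(S,\mathbf G_{<r})$.

The inequality of Talagrand (1996) states that any probability measure $\nu$ on $\mathbb R^{nd}$ can be coupled with $\gamma$ at expected squared Euclidean distance at most $2\,\mathrm{KL}(\nu\|\gamma)$. Apply it conditionally on $X$, choosing optimal couplings measurably (Villani, 2009, Corollary 5.22). We obtain a standard Gaussian vector $\mathbf G^*$, independent of $X$, with
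$$\frac1d\,\mathbb E|\mathbf G_r-\mathbf G^*|^2\le\frac{2b}{Nd}\longrightarrow0 .\tag{11}$$

We now regard replica $r$ as the true $O_{-i}$. Let $V_0$ be the subspace revealed by the first $r-1$ blocks. Its dimension is at most $nN=o(d)$, and it has two further properties.

- $V_0$ is a function of $(\Pi,O_i)$ and independent randomness, because the earlier replicas can be generated from $\Pi$. So hypothesis 3 applies to it.
- $O_iV_0$ is a function of $X$.

**The probes of block $r$ avoid $V_0$.** We show by induction that each direction $w$ in block $r$ satisfies $\|P_{V_0}w\|=o_P(1)$.

Suppose this holds up to and including some probe. The components of these directions orthogonal to $V_0$ are then still asymptotically orthogonal, with positive limiting norms. So the last direction has negligible projection onto the entire subspace revealed before it. By Lemma 2 and (11), its answer is
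$$\sigma G^*+o_P(1),\tag{12}$$
where $\sigma$ is its limiting norm and $G^*$ is the corresponding component of $\mathbf G^*$.

If the next probe is forward, the inductive claim follows from hypothesis 3.

Suppose it is the backward probe in (10). By (4), the forward probe for the same pair $h<h'$ was not omitted. Applying (12) to the forward probes made so far gives
$$\tilde u_h=y+o_P(1),\qquad \tilde u_{h'}=y+\sqrt{c_{h'}-c_h}\,G^*+o_P(1).$$
Here $y$ is a function of $X$ and of earlier components of $\mathbf G^*$, so $G^*$ is independent of $(X,y)$. Up to $o_P(1)$, the vector being probed is
$$\Delta=R_i^{c_{h'}}\big(y+\sqrt{c_{h'}-c_h}\,G^*\big)-R_i^{c_h}(y).$$
The definition of the smoothing gives $\mathbb E[\Delta\mid X,y]=0$. Apply the Poincaré inequality, conditionally on $(X,y)$, to each coordinate of $\Delta$ in an orthonormal basis of $O_iV_0$. This yields
$$\mathbb E\|P_{O_iV_0}\Delta\|^2\le\kappa^2s_i\,\frac{nN}d\longrightarrow0 ,$$
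and completes the induction.

**Conclusion.** By (10) and (12), $v_{e'}-v_e$ is a fixed linear combination of components of $\mathbf G^*$, up to $o_P(1)$. The vector $\mathbf G^*$ is independent of $X$, which includes $(\Pi,O_{-i})$. So $v_{e'}-v_e$ is hidden from $(\Pi,O_{-i})$.

For the last assertion, use a single block with side information $O_{-i}$, starting from $0_i$. In the first use of (10), take all quantities at $0_i$, including the subtracted reflection, to be zero. The directions are asymptotically orthogonal, $V_0=\{0\}$, and the records are exactly Gaussian and independent of $O_{-i}$. Lemma 2 gives the assertion. ∎

### Step 4: Induction along the schedule

Consider first a sequence of deterministic protocols with $B=o(d^2)$. Enlarge the messages so that the protocol also runs (SPR) in finite precision. At each event $e$, the machine appends its computed values of $v_e$ and $O_iu_e$, with coordinates rounded to multiples of $1/d$. These vectors are bounded in $\|\cdot\|$, so the cost is $O(d\log d)$ bits. By Lipschitz continuity, the appended vectors are within $o(1)$ of the exact ones.

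For an original event $e$, let $\Pi_e$ consist of the messages of $e$ and of all events preceding it. Let $\Pi_{0_i}$ be empty. We prove the following by induction on $e$.

> If $e$ belongs to machine $i$, then $v_{e'}-v_e$ is hidden from $(\Pi_e,O_{-i})$ for every later event $e'$ of machine $i$ in the extended schedule.

For $e=0_i$, this is the last assertion of Lemma 4. For any other $e$, we check the three hypotheses of that lemma with $\Pi=\Pi_e$.

Once the value of $\Pi_e$ is fixed, the requirement that a given message takes its value constrains only the matrix of its sender. Each level set of $\Pi_e$ is therefore a product set, which gives hypothesis 1. The appended vectors give hypothesis 2.

For hypothesis 3, write
$$u_{e'}-u_e=\sum_{j\ne i}\big(v_{e'[j]}-v_{e[j]}\big).$$
By induction, the $j$-th term is hidden from $(\Pi_{e[j]},O_{-j})$. This pair determines $(\Pi_e,O_i)$. Indeed, $\Pi_{e[j]}$ contains every message of machine $j$ that occurs in $\Pi_e$, and the other messages can be recomputed in order from $O_{-j}$. So hypothesis 3 holds, and Lemma 4 completes the induction.

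By the same recomputation, $\hat x$ is a function of $(\Pi_{\bar e_i},O_{-i})$, for each $i$. Each machine's contribution to $\bar x_K-x^{\rm S}$ is therefore hidden from $\hat x$. Take $V=\operatorname{span}(\hat x)$, use (8), and let $K\to\infty$. We obtain
$$\|P_{\operatorname{span}(\hat x)}(x^\star-x^{\rm S})\|=o_P(1).\tag{13}$$
Since (13) holds for every sequence of deterministic $B$-bit protocols, it holds uniformly over them. Averaging over the seed extends it to randomized protocols.

By (9), (13) and the boundedness of $\|x^{\rm S}\|$,
$$\langle\hat x-x^{\rm S},x^\star-x^{\rm S}\rangle=o_P(1)\,\big(1+\|\hat x-x^{\rm S}\|\big).$$
Expanding $\|\hat x-x^\star\|^2$ and using part (a) proves part (b).

Since $\mathcal E$ is bounded, part (b) gives the lower bound and the uniqueness statement in part (c). For the upper bound, a ball of radius $C$ in $\|\cdot\|$ has a $\delta$-net of size at most $(1+2C/\delta)^d$. If $B/d\to\infty$, then (SPR) can be run with rounding error $o(1)$. Its error is bounded deterministically, so part (a) also holds for it in expectation. This proves Theorem 1. ∎

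## 4. Asymptotic Rates and the Return of Polyak Momentum

We now take the schedule of $t$ rounds and write $\mathcal E_t$ for its optimal error. By Step 2, the smoothing variance in round $t$ is $O(\eta^t)$. The update maps of (SPR) therefore converge to those of (PR), uniformly in the argument and in $d$:
$$\sup_u\|R_i^{c_e}(u)-R_i(u)\|=O(\eta^{t/2}).$$
With Theorem 1(c), this is the sense in which every optimal protocol converges to PR.

The next result identifies the rate of the recursion. When the recursion does not depend on $d$, as in Example 1, this is the optimal rate per round in the high-dimensional limit.

**Theorem 2.** Fix a calibration with all $q_i,\rho_i>0$. Then $\lim_{t\to\infty}\mathcal E_t^{1/t}=\theta$, where $\theta\in(0,1)$ is the unique positive solution of
$$\sum_{i=1}^m\frac{\rho_i}{\theta+\rho_i}=1 .$$

*Proof.* Expand $R_i(\sqrt{s_i}Z)$ in Hermite polynomials. Let $w_{ik}$ be the expected squared norm of its part of degree $k$. Then
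$$\xi_i(c)=\sum_kw_{ik}(c/s_i)^k,\qquad \rho_i=\frac1{s_i}\sum_kk\,w_{ik}.$$
Hence $(q_i-\xi_i(c))/(s_i-c)$ is positive for $c<s_i$, and tends to $\rho_i$ as $c\uparrow s_i$.

Let $y_i(t)$ be the deficit of machine $i$ after $t$ rounds. The deficits are positive and tend to zero by Step 2. They satisfy
$$y_i(t+1)=(\rho_i+o(1))\sum_{j\ne i}y_j(t)\qquad(t\to\infty).$$
The matrix with entries $\rho_i\mathbf 1_{j\ne i}$ has the positive eigenvector $(\rho_i/(\theta+\rho_i))_i$, with eigenvalue $\theta$. Comparing $y(t)$ with multiples of this vector gives the limit. Step 2 gives $\theta\le\eta<1$. ∎

Theorem 1 also settles a worst-case question. Write
$$\theta_{\rm PM}=\Big(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\Big)^2$$
for the rate of Polyak momentum. Part (a) below is the known contraction of PR (see Giselsson and Boyd, 2017), included for comparison.

**Theorem 3.** Let $m=2$.

**(a)** For all $f_1,f_2\in\mathcal F_d$, running $t$ rounds of (PR) from zero with $\pi_1=\pi_2=\sqrt{\ell L}$ gives squared error at most $C\theta_{\rm PM}^t$. The constant $C$ depends only on $\ell,L,A$.

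**(b)** For even $d$ there are quadratics $\varphi_1=\varphi_2\in\mathcal F_d$ for which $\|x^\star\|$ converges in probability to a positive constant, and for which the following holds. For each fixed $t$, every $t$-round protocol with $o(d^2)$ bits satisfies
$$\|\hat x-x^\star\|^2\ge\big(\theta_{\rm PM}^t-o_P(1)\big)\|x^\star\|^2 .$$

**(c)** On these quadratics, the optimal outputs $x_t=x^{\rm S}$ after $t$ rounds follow Polyak momentum on $\bar f=(f_1+f_2)/2$:
$$x_{t+1}=x_t+\theta_{\rm PM}(x_t-x_{t-1})-\Big(\frac2{\sqrt L+\sqrt\ell}\Big)^2\nabla\bar f(x_t),\qquad t\ge1 .$$

*Proof.* With $\pi_i=\tau_i=\sqrt{\ell L}$, the numbers (1) have modulus at most $\sqrt{\theta_{\rm PM}}$. The vectors $v_i^\star=\pi_ix^\star-\nabla f_i(x^\star)$ are bounded in $\|\cdot\|$ and form a fixed point of the iteration. They satisfy $\chi(v_1^\star+v_2^\star)=x^\star$. This proves (a).

Take $\varphi_i(y)=\frac12y^\top Hy-A\mathbf 1^\top y$, where $H$ is diagonal with half of its entries equal to $\ell$ and half equal to $L$. The linear part of $R_i$ is
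$$D=\frac{(L+\ell)I-2H}{(\sqrt L+\sqrt\ell)^2},\qquad\text{with}\quad\operatorname{tr}D=0,\quad D^2=\theta_{\rm PM}I .$$
The same $\pi_i$, together with $q_i=\|R_i(0)\|^2/(1-\theta_{\rm PM})$, thus form a calibration independent of $d$. Example 2 gives $\mathcal E_t=\theta_{\rm PM}^t\mathcal E_0$. Theorem 1(a) for the empty schedule gives $\|x^\star\|^2=\mathcal E_0+o_P(1)$, with $\mathcal E_0>0$. Now Theorem 1(b) proves (b).

Let $D_i=O_i^\top DO_i$, and let $\delta_i^t$ be the output of machine $i$ in round $t$ minus $v_i^\star$. Then $\delta_1^{t+1}=D_1\delta_2^t$ and $\delta_2^{t+1}=D_2\delta_1^t$. Since $D_i^2=\theta_{\rm PM}I$, the sum $\delta^t=\delta_1^t+\delta_2^t$ satisfies
$$\delta^{t+1}=(D_1+D_2)\delta^t-\theta_{\rm PM}\,\delta^{t-1}.$$
Finally, $x_t-x^\star=\chi\delta^t$ and
$$D_1+D_2=(1+\theta_{\rm PM})I-\frac{4\,\nabla^2\bar f}{(\sqrt L+\sqrt\ell)^2}.$$
This proves (c). ∎

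In high dimension, reducing the squared error by a factor $\varepsilon$ therefore takes at least $\log(1/\varepsilon)/\log(1/\theta_{\rm PM})$ rounds in the worst case. For large $\kappa$ this is about $\frac14\sqrt\kappa\log(1/\varepsilon)$. It is the $\sqrt\kappa\log(1/\varepsilon)$ barrier of Arjevani and Shamir (2015), with the sharp constant and for all protocols with subquadratic messages.

## 5. Discussion: Scope of the Optimality

**The limit $o(d^2)$ cannot be raised.** The orthogonal group has a $\delta$-net in operator norm of size at most $(1+2/\delta)^{d^2}$. Replacing each $O_i$ by a net point changes $\nabla f(x^\star)$, and hence the minimizer, by $O(\delta)$ in $\|\cdot\|$. So one round with $O(d^2\log(1/\delta))$ bits achieves error $O(\delta)$. Between the scales $d$ and $d^2$, longer messages give no asymptotic gain.

**The average case can be much easier than the worst case.** Take two quadratics whose spectra approach the uniform distribution on $[\ell,L]$, and let $\ell/L\to0$. By Example 2, $\tau_i/L$ tends to the root $z\approx0.398$ of $2z\log(1+1/z)=1$. The optimal rate tends to $4z/(1+z)-1\approx0.139$, while $\theta_{\rm PM}\to1$.

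**Smoothing is cheap.** Averaging $k$ proximal steps at randomly perturbed points approximates $R_i^c$ with mean squared error at most $\kappa^2(s_i-c)/k$. This bound does not depend on the dimension.

**Non-smooth terms.** Suppose each $\varphi_i$ is a member of $\mathcal F_d$ plus a convex function with Lipschitz constant $O(\sqrt d)$, such as an $\ell_1$ or total variation penalty. A mollified Moreau envelope approximates the added term within $\delta d$ everywhere, with Hessian of norm $O(1/\delta)$. By strong convexity, this replacement moves the minimizer by at most $2\sqrt{\delta/\ell}$ in $\|\cdot\|$. Theorem 1 applies to the approximations, with larger $L$ and $A$. It therefore gives the optimal error of the non-smooth problem, and a method attaining it, to any prescribed accuracy.

## 6. Conclusion and Perspectives

For sums of smooth strongly convex functions in random orientations, the optimal average-case error under any fixed schedule is given by a scalar recursion. Smoothed PR attains it among all protocols with subquadratic messages, and plain PR is within a factor of two.

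Three questions remain open. First, the number of machines and the schedule are fixed while $d\to\infty$, and we have not determined how fast they may grow with $d$. Second, the orientations are independent. Functions with shared structure, such as a common ill-conditioned covariance, may favor other methods. Third, if each event is restricted to a single gradient evaluation, Theorem 1 still gives a lower bound, and Theorem 3 gives a case where Polyak momentum matches its rate. We do not know the optimal error in that model for general functions.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. JMLR, 2026.
- P. Biane. Processes with free increments. Math. Z., 1998.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
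- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. COLT, 2020.
- L. Cunha, G. Gidel, F. Pedregosa, D. Scieur and C. Paquette. Only tails matter: average-case universality and robustness in the convex regime. ICML, 2022.
- A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
- C. Domingo-Enrich, F. Pedregosa and D. Scieur. Average-case acceleration for bilinear games and normal matrices. ICLR, 2021.
- R. Dudeja, S. Liu and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. Preprint, 2024.
- A. Fletcher, P. Pandit, S. Rangan, S. Sarkar and P. Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. NeurIPS, 2018.
- D. Fu, C. Jones, Y. Sohn and A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
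- C. Gerbelot, A. Abbara and F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. COLT, 2020.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control, 2017.
- K. Lee, A. Cheng, E. Paquette and C. Paquette. Trajectory of mini-batch momentum: batch size saturation and convergence in high dimensions. arXiv:2206.01029, 2022.
- P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
- J. Ma and L. Ping. Orthogonal AMP. IEEE Access, 2017.
- A. Manoel, F. Krzakala, G. Varoquaux, B. Thirion and L. Zdeborová. Approximate message-passing for convex optimization with non-separable penalties. Preprint, 2018.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
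- T. Minka. Expectation propagation for approximate Bayesian inference. UAI, 2001.
- A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.
- A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.
- A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Preprint, 2022.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- R. Pathak and M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS, 2020.
- D. Peaceman and H. Rachford. The numerical solution of parabolic and elliptic differential equations. J. SIAM, 1955.
- F. Pedregosa and D. Scieur. Average-case acceleration through spectral density estimation. ICML, 2020.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
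- S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. IEEE Trans. Inform. Theory, 2019.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- D. Scieur and F. Pedregosa. Universal average-case optimality of Polyak momentum. ICML, 2020. arXiv:2002.04664.
- M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. SODA, 2020.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
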